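# Universal Shortest Path Trees and Distance Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract** In the universal shortest path problem, the edge costs of a path are sorted, multiplied by weights $\lambda_1,\lambda_2,\dots$ and added. The optimality principle fails, and shortest path trees need not exist. We determine how much of the classical theory survives approximately, for positive costs and non-increasing, non-negative weights.

For given weights, the best stretch that one tree can guarantee on $n$ nodes is $\Theta(\log n/\log\log n)$. The worst-case number of trees needed for stretch $t$ has a phase transition. With $L=\log n/(t\log t)$, it is $2^{\Theta(L)}$ for $24\le t\le c_0\sqrt{\log n/\log\log n}$, but only $\Theta(\lceil L\rceil)$ for $t\ge(\log n)^{1/2+\varepsilon}$. Here $c_0>0$ is a constant and $\varepsilon>0$ is fixed.

For undirected graphs and $4\le\kappa\le\log n$, we construct one distance oracle of size $\tilde O(n^{1+1/\kappa})$ that accepts the weights as part of the query. It answers in $O(\log n)$ time with stretch $\kappa^{1+o(1)}$. Up to the factor $\kappa^{o(1)}$, this is the trade-off that is optimal for the sum objective alone.

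## 1 Introduction

Much of the practical value of shortest paths comes from the optimality principle. Since subpaths of shortest paths are shortest, one tree holds optimal paths from a source to all nodes. In undirected graphs, all distances can moreover be compressed. The oracle of Thorup and Zwick [13] has size $O(\kappa n^{1+1/\kappa})$ and quickly returns any distance within a factor $2\kappa-1$. Graphs of large girth show that a factor $t$ requires $n^{1+\Omega(1/t)}$ bits [13].

There are two established ways of unifying path objectives. Algebraic path problems (Zimmermann [15]) retain the optimality principle through their axioms. The universal shortest path problem of Turner and Hamacher [14] instead attaches a weight $\lambda_i$ to the $i$-th largest edge cost. It covers the sum, bottleneck and $k$-sum objectives and all their mixtures. Its authors show that the optimality principle is lost, and with it the shortest path tree [14, Example 3].

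Later work mostly considers one pair of nodes and one objective at a time. Puerto et al. [11] reduce $k$-sum and convex ordered median problems to sum problems. Approximation by guessed cost thresholds was developed in [2, 3] and applied to paths by Chen et al. [4]. Gupta et al. [8] study how many solutions of one problem are needed to serve all weights. Filtser [6] gives distance oracles under a bound on the number of edges. We know of no earlier bounds for universal shortest path trees, and of no oracle that takes the weights as part of the query.

In this paper we address both questions for non-increasing, non-negative weights. Table 1 gives the worst-case number of trees needed so that every node has, in one of them, a path from the source within a factor $t$ of optimal. Between its first two rows the stretch grows by a factor $O(\log\log n)$, while the number of trees drops to the order of its logarithm.

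**Table 1** Number of trees for given weights. Here $L=\log n/(t\log t)$, the constants $c_0,C_0>0$ are absolute, $\varepsilon>0$ is fixed, and $n$ is large.

| Stretch $t$ | Number of trees |
|---|---|
| $24\le t\le c_0\sqrt{\log n/\log\log n}$ | $2^{\Theta(L)}$ |
| $t\ge C_0\sqrt{\log n\log\log n}$ | $O(1+(\log n)/t)$ |
| $t\ge(\log n)^{1/2+\varepsilon}$ | $\Theta(\lceil L\rceil)$ |
| $t\ge C_0\log n/\log\log n$ | $1$ |

If the weights are not known in advance, then $n^{\Theta(1/\log t)}$ trees are needed for $384\le t\le n^{c_0}$, and node labels encoding the distances need $n^{\Omega(1/\log t)}$ bits. This suggests that an oracle for all weights must have exponentially larger stretch than a classical oracle of the same size. We show that in undirected graphs it need not. The reason is that weights of large index matter only on long paths, and long paths can be handled at few nodes.

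Section 2 contains the definitions. Trees are constructed in Section 3, and the lower bounds follow in Section 4. Section 5 treats all weights at once, and Section 6 lists what remains open.

## 2 Universal Objectives and Stretch

Throughout, $G=(V,E)$ is a directed or undirected graph with at most $n$ nodes and costs $c(e)>0$. Logarithms have base 2, and $n$ is sufficiently large. For algorithmic statements, the data are rational.

**Definition 1.** For $S\subseteq E$ with $|S|<n$, let $c_{(i)}(S)$ be the $i$-th largest cost in $S$, and $0$ if $i>|S|$. The **universal cost** of $S$ is
$$f_\lambda(S):=\sum_i\lambda_i\,c_{(i)}(S).$$
The weights are **convex** if $\lambda_1>0$ and $\lambda_1\ge\lambda_2\ge\dots\ge0$. The least universal cost of a $(u,v)$-path is denoted by $d_\lambda(u,v)$.

This is the problem Univ-SPP($|E|$) of [14]. Weights are convex unless stated otherwise, and in all upper bounds we scale them so that $\lambda_1=1$.

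Let $\mathrm{Top}_k(S):=\sum_{i\le k}c_{(i)}(S)$ and $\Lambda(k):=\lambda_1+\dots+\lambda_k$. Put $\mu_k:=\lambda_k-\lambda_{k+1}$ for $k<n-1$ and $\mu_{n-1}:=\lambda_{n-1}$. Summation by parts gives
$$f_\lambda(S)=\sum_{k<n}\mu_k\,\mathrm{Top}_k(S)=\sum_{k<n}\Lambda(k)\big(c_{(k)}(S)-c_{(k+1)}(S)\big).\tag{1}$$
By the first expression, $f_\lambda$ is monotone and subadditive in $S$, so $d_\lambda$ satisfies the triangle inequality. By the second, $\Lambda\le\alpha\Lambda'$ implies $f_\lambda\le\alpha f_{\lambda'}$.

**Definition 2.** Let $s$ be a source from which all nodes are reachable. A **tree** is a subtree of $G$ rooted at $s$, directed away from $s$ if $G$ is directed. The **stretch** of a node $v\ne s$ in a tree is $f_\lambda(P)/d_\lambda(s,v)$, where $P$ is its tree path. A family of trees has stretch $t$ if every $v\neq s$ has stretch at most $t$ in some member.

We write $\tau(n,t)$ for the least number of trees that achieves stretch $t$ for every $G$, $c$, $s$ and convex $\lambda$. The trees may depend on all these data.

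*Example 1.* Let $v$ be reached from $s$ either by one edge of cost $X$ or by two edges of cost 2, and add an edge $(v,w)$ of cost $X$. For $\lambda=(1,1,0,\dots)$ and $X=3$, node $v$ prefers the first route and $w$ the second. Thus exact trees fail to exist even for convex weights.

For the non-convex weights $(0,1,0,\dots)$ and $X>2$, we have $d_\lambda(s,v)=0$ only on the first route, which costs $X$ instead of 2 for $w$. Without an assumption such as convexity, one tree therefore guarantees no finite stretch.

## 3 Universal Shortest Path Trees: Constructions

We first replace $f:=f_\lambda$ by sum objectives. The underlying threshold inequality is that of Ogryczak and Tamir [9], used in a similar way in [2, 3].

Fix an integer $a\ge2$ and let $K:=\lceil\log_a n\rceil$. For $i=1,\dots,K$, define the **block** $I_i:=\{k<n: a^{i-1}\le k<a^i\}$ and
$$f_i:=\sum_{k\in I_i}\mu_k\mathrm{Top}_k,\qquad W_i:=\sum_{k\in I_i}k\mu_k .$$
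Then $f=\sum_i f_i$. A **budget vector** $x\in\mathbb R_{>0}^K$ defines the edge lengths
$$g_x(e):=\sum_{i:\,W_i>0}\ \sum_{k\in I_i}\mu_k\Big(c(e)-\frac{x_i}{W_i}\Big)^+ .$$
They are non-increasing in $x$. We write $g_x(S):=\sum_{e\in S}g_x(e)$.

**Lemma 1.** *Let $|S|<n$.*

*a) $f(S)\le\|x\|_1+g_x(S)$.*

*b) If $f_i(S)\le x_i$ for all $i$, then $g_x(S)\le a f(S)$.*

*Proof.* Blocks with $W_i=0$ contribute nothing. For every $\theta\ge0$ we have $\mathrm{Top}_k(S)\le k\theta+\sum_{e\in S}(c(e)-\theta)^+$. Taking $\theta=x_i/W_i$ for $k\in I_i$, multiplying by $\mu_k$ and summing gives a).

For b), note that $\mathrm{Top}_k(S)\ge k\,c_{(a^i)}(S)$ for $k\in I_i$. Hence $x_i\ge f_i(S)\ge W_i\,c_{(a^i)}(S)$, so fewer than $a^i$ costs in $S$ exceed $x_i/W_i$. Since $k<a^i\le ak$,
$$\sum_{e\in S}\Big(c(e)-\frac{x_i}{W_i}\Big)^+\le\mathrm{Top}_{a^i}(S)\le a\,\mathrm{Top}_k(S).$$
Multiply by $\mu_k$ and sum. □

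A **scale** is a power of two between $\min_e c(e)$ and $2n\max_e c(e)$. For $v\ne s$, let $D(v)$ be the least scale that is at least $d_\lambda(s,v)$. Then $D(v)<2d_\lambda(s,v)$.

For a scale $D$, let $T(D,x)$ be a sum shortest path tree for the lengths $g_x$, restricted to the nodes at distance at most $aD$ from $s$. Every subpath of one of its root paths has length at most $aD$. By Lemma 1b):

> (∗) If an $(s,v)$-path $P$ satisfies $f(P)\le D$ and $f_i(P)\le x_i$ for all $i$, then $v\in T(D,x)$.

**Definition 3.** In the **overlay** of a sequence of trees, each node $v\ne s$ takes its incoming edge from the first tree that contains it.

When we walk from $v$ towards the root, the position of the tree in use never increases. While it stays the same, we approach the root of that tree. Hence the overlay is a tree. Its path to $v$ consists of at most one subpath from each tree, and uses no tree later than the first one containing $v$.

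**Theorem 1.** *For every integer $a\ge2$, a family of at most $4^{\lceil\log n/(a\log a)\rceil}$ trees with stretch $12a$ can be computed in polynomial time.*

*Proof.* Divide the blocks into $B:=\lceil K/a\rceil=\lceil\log n/(a\log a)\rceil$ groups of at most $a$ blocks. There are $\binom{2B}{B}\le4^B\le4n$ vectors $y\in\mathbb Z_{\ge0}^B$ with $\|y\|_1\le B$. For each $y$ and each scale $D$, give every block in group $b$ the budget $(y_b+1)D/B$. The resulting vector $x(D,y)$ has $\|x(D,y)\|_1\le2aD$. Let $T_y$ be the overlay of the trees $T(D,x(D,y))$ in increasing order of $D$.

Fix $v$, an optimal $(s,v)$-path $P$, and $D=D(v)$. Choose
$$y_b:=\Big\lfloor\frac BD\sum_{i\text{ in group }b}f_i(P)\Big\rfloor.$$
Then $\|y\|_1\le B$, and $v\in T(D,x(D,y))$ by (∗). The path to $v$ in $T_y$ has at most one subpath for each scale $D'\le D$. By Lemma 1a), this subpath costs at most $2aD'+aD'$. The total is at most $6aD<12a\,d_\lambda(s,v)$. □

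Theorem 1 spends one tree on every guess $y$. We now merge all guesses into one tree by overlaying them in random order. The proof of the next lemma is a backwards analysis in the sense of Seidel [12]. The logarithmic bound is akin to that for Cohen's least-element lists [5].

**Lemma 2.** *In a sequence of trees, let $M$ consecutive positions be filled with $M$ given trees in uniformly random order, and let the other positions be fixed. Let $v$ be a node of the overlay, and let $H$ be the number of these $M$ trees that contribute an edge to its path. With $\ell:=1+\ln M$,*
$$\mathbb E[H]\le\ell\qquad\text{and}\qquad\mathbb E[z^H]\le e^{(z-1)\ell}\quad\text{for all }z\ge1 .$$

*Proof.* Number the random positions $1,\dots,M$ and reveal their trees in the order $M,M-1,\dots,1$. Just before position $r$ is revealed, we know the order of all later trees. We also know the set $U$ of nodes covered by the trees at position $r$ or earlier, including the fixed earlier trees.

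We can therefore follow the overlay from $v$ towards $s$ up to the first node $w\in U$. If $w=s$, or if $w$ lies in a tree before position $r$, then the tree at position $r$ contributes no edge. Otherwise it does contribute, and it is the only one of the $r$ remaining candidates that contains $w$.

Thus the contribution of position $r$ is decided when that position is revealed, and it has conditional probability at most $1/r$. This gives $\mathbb E[H]\le\sum_{r\le M}1/r\le\ell$ and $\mathbb E[z^H]\le\prod_{r\le M}(1+(z-1)/r)\le e^{(z-1)\ell}$. □

Let $t_0:=\sqrt{\log n\log\log n}$.

**Theorem 2.** *There are an absolute constant $\gamma$ and a randomized polynomial-time algorithm that returns a spanning tree with the following properties. Every node has expected stretch at most $\gamma t_0$. For every $t\ge\gamma t_0$, it has stretch larger than $t$ with probability at most $(\gamma t_0/t)^{t/24}$.*

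*Proof.* Take $a=2$, so that $K=\lceil\log n\rceil$, and let $p:=\lceil\sqrt{K/\log K}\,\rceil$. For each scale $D$, use all budget vectors
$$x_i=(1+y_i)D/p,\qquad y\in\mathbb Z_{\ge0}^K,\quad\|y\|_1\le p .$$
Their number is $M\le(K+1)^p=n^{o(1)}$. Overlay all trees $T(D,x)$ in increasing order of $D$, using an independent uniformly random order within each scale.

Fix $v$ and let $D=D(v)$. For an optimal path $P$, the choice $y_i=\lfloor pf_i(P)/D\rfloor$ and (∗) show that $v$ lies in a tree of scale $D$. Hence only scales $D'\le D$ contribute to its path.

Let $S$ be the part of this path contributed by scale $D'$, and let $H_{D'}$ be the number of trees involved. Let $x^*$ be the componentwise maximum of their budget vectors. All these vectors share the base value $D'/p$, and each exceeds it by at most $D'$ in total. Therefore
$$\|x^*\|_1\le KD'/p+H_{D'}D'.$$
Since $g_x$ is non-increasing in $x$, we also have $g_{x^*}(S)\le2D'H_{D'}$. Lemma 1a) gives $f(S)\le D'(K/p+3H_{D'})$.

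Summing over the scales, the stretch of $v$ is at most
$$\frac{4K}{p}+12\bar H,\qquad\text{where }\ \bar H:=\sum_{D'\le D}\frac{D'}{2D}\,H_{D'} .$$
Lemma 2 applies to each $H_{D'}$ after conditioning on the other scales. The coefficients in $\bar H$ sum to less than 1. Hence $\mathbb E[\bar H]\le\ell$ and, by Jensen's inequality, $\mathbb E[z^{\bar H}]\le e^{(z-1)\ell}$. Markov's inequality with $z=h/\ell$ yields
$$\Pr[\bar H\ge h]\le(e\ell/h)^h\qquad\text{for }h\ge\ell .$$

Both $K/p$ and $\ell$ are $O(t_0)$. Choose $\gamma$ such that $8K/p\le\gamma t_0$ and $24e\ell\le\gamma t_0$. The bound on the expectation follows. For $t\ge\gamma t_0$, a stretch larger than $t$ forces $\bar H>t/24$, which gives the tail bound. □

Taking independent trees and a union bound over the nodes, we obtain
$$\tau(n,t)\le1+\frac{24\log n}{t\log\big(t/(\gamma t_0)\big)}\qquad\text{for }t>\gamma t_0.\tag{2}$$

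## 4 Universal Shortest Path Trees: Lower Bounds

All lower bounds use weights for which a path essentially pays for the number of different cost values on it.

**Definition 4.** Let $R\ge3$ and $K\geq1$ be integers. A **piece of colour** $j\in\{1,\dots,K\}$ is a path of $R^{2j}$ edges, each of cost $R^{-j}$. We put $\varphi_j:=R^{-j}\,\mathrm{Top}_{R^{2j}}$.

Every non-empty sum of functions $\varphi_j$ is a universal objective with convex weights.

**Lemma 3.** *a) If $S$ contains a piece of colour $j$, then $\varphi_j(S)\ge1$.*

*b) If $S$ consists of at most $h$ pieces of colour $j$, then $\varphi_j(S)\le1$ and $\sum_{i\ne j}\varphi_i(S)\le(h+1)/(R-1)$.*

*Proof.* Claim a) is immediate. In b), $\varphi_i(S)\le R^{-i-j}\min\{R^{2i},hR^{2j}\}$. This is at most $R^{i-j}$ for $i\le j$ and at most $hR^{j-i}$ for $i>j$. Sum the two geometric series. □

In this section we use $f:=\sum_{j=1}^K\varphi_j$ and $R=h+2$. By Lemma 3 and subadditivity, a path made of pieces of exactly $q$ colours, with at most $h$ pieces of each, has cost between $q$ and $2q$.

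Our graphs are built from a rooted tree, the **skeleton**, whose root is $s$. The edge into each non-root node $z$ is replaced by internally disjoint parallel paths, called **routes**, which are concatenations of pieces. A path from $s$ to a skeleton node uses exactly one route for each skeleton edge on the way. A spanning tree therefore selects one route into each $z$.

These graphs are undirected and have treewidth at most 2. Directing all edges away from $s$ gives acyclic digraphs with the same paths to skeleton nodes. We may assume that all trees in a family are spanning.

**Theorem 3.** *For all $t\ge1$, we have $\tau(n,t)=\Omega\big(\log n/(t\log\log n)\big)$.*

*Proof.* Let $q\ge1$, $h:=\lfloor2t\rfloor+1$ and $K:=qh$. Every non-root skeleton node $z$ has a set $A(z)$ of available colours. The root has one child, at which all colours are available. A node $z$ of depth $1\le i<h$ has one child for each $q$-element set $Q\subseteq A(z)$, and at this child the available set is $A(z)\setminus Q$. The routes into $z$ are single pieces, one for each colour in $A(z)$.

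A leaf has $q$ available colours, each of which is available all the way from the root. Its distance from $s$ is thus at most 2.

Given $q$ trees, descend the skeleton as follows. At $z$, choose a set $Q$ containing the colours that the trees select into $z$, and move to the corresponding child. At the leaf reached, every tree has used $h$ different colours. Its stretch is at least $h/2>t$.

The graph has at most $1+hK^{K+1}(h+2)^{2K}=2^{O(K\log K)}$ nodes. This is at most $n$ if $q\le c_1\log n/(t\log\log n)$ for a small constant $c_1>0$. □

To defeat exponentially many trees, we replace single colours by sets of colours.

**Lemma 4.** *For integers $q\ge2$ and $\beta\ge1$, there are $2^\beta$ subsets of $\{1,\dots,512q\beta\}$, each of size $\beta$, such that any $q$ of them have a union of size at least $3q\beta/4$.*

*Proof.* Split the colours into $\beta$ groups of size $512q$. Let each set choose one colour from each group, uniformly and independently. For $q$ fixed sets, expose the $q\beta$ choices one at a time. Each repeats an earlier colour with conditional probability less than $2^{-9}$. More than $q\beta/4$ repetitions therefore occur with probability at most $2^{q\beta}2^{-9q\beta/4}$. There are at most $2^{q\beta}$ ways to choose the $q$ sets, so the total failure probability is at most $2^{-q\beta/4}<1$. □

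**Theorem 4.** *There is a constant $c_0>0$ such that $\tau(n,t)\ge2^{\Omega(\log n/(t\log t))}$ for $2\le t\le c_0\sqrt{\log n/\log\log n}$.*

*Proof.* Let $q:=\lceil3t\rceil$ and $h:=2q$. For an integer $r\ge4$, let $\beta:=rh$ and $K:=512q\beta$. The skeleton is the complete $2^r$-ary tree of depth $h$. Assign the $2^\beta$ sets of Lemma 4 to its $2^\beta$ leaves, writing $B_x$ for the set of leaf $x$.

Into a node $z$ there is one route for each leaf $x$ below or equal to $z$. It consists of one piece of each colour in $B_x$. Using its own route at every level, each leaf has distance at most $2\beta$ from $s$.

Fix a tree, and let $\pi(z)$ be the leaf whose route it selects into $z$. Let $z_1,\dots,z_h$ be the non-root skeleton nodes on the way to a uniformly random leaf. Call a step $i<h$ *lucky* if $\pi(z_i)$ lies in the subtree of $z_{i+1}$. Given $z_1,\dots,z_i$, this has probability $2^{-r}$. Hence at least $q$ steps are lucky with probability at most
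$$2^{2q}2^{-rq}\le2^{-\beta/4}.$$

Otherwise at least $q$ steps are unlucky. If step $i$ is unlucky, then $\pi(z_i)$ differs from all later $\pi(z_{i'})$, since these lie in the subtree of $z_{i+1}$. The tree path then uses the routes of $q$ different leaves. By Lemma 4 it costs at least $3q\beta/4$, so its stretch is at least $3q/8>t$.

One tree thus serves at most a fraction $2^{-\beta/4}$ of the leaves, and at least $2^{\beta/4}$ trees are needed.

The graph has at most $1+h2^\beta\beta(h+2)^{2K}=2^{O(rq^2\log q)}$ nodes. We may therefore take $r=\lfloor c_1\log n/(q^2\log q)\rfloor$ for a small constant $c_1>0$. In the stated range of $t$ we have $r\ge4$, provided $c_0$ is small enough. Then $\beta=\Omega(\log n/(t\log t))$. □

In this graph, every tree g="has stretch larger than $t$" on at least half of the leaves. Hence no random tree can guarantee expected stretch $o(\sqrt{\log n/\log\log n})$ at every node, and Theorem 2 is optimal up to a factor $O(\log\log n)$.

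We can now collect the results of Table 1.

**Theorem 5.** *Let $L:=\log n/(t\log t)$.*

*a) For $24\le t\le c_0\sqrt{\log n/\log\log n}$, we have $\tau(n,t)=2^{\Theta(L)}$.*

*b) For $t\ge2\gamma\sqrt{\log n\log\log n}$, we have $\tau(n,t)\le1+24(\log n)/t$.*

*c) For fixed $\varepsilon>0$ and $t\ge(\log n)^{1/2+\varepsilon}$, we have $\tau(n,t)=\Theta(\lceil L\rceil)$.*

*d) The best stretch that one tree can guarantee is $\Theta(\log n/\log\log n)$.*

*The lower bounds hold already for undirected graphs of treewidth 2 and for acyclic digraphs.*

*Proof.* Claim a) follows from Theorem 4 and from Theorem 1 with $a=\lfloor t/12\rfloor$, since $L\ge1$ in this range. Claim b) follows from (2).

In c) we have $\log(t/(\gamma t_0))\ge\frac{\varepsilon}{1+2\varepsilon}\log t$ for large $n$, and $\log t\ge\frac12\log\log n$. Now apply (2) and Theorem 3.

For d), take $t=73\log n/\log\log n$. Then $\log(t/(\gamma t_0))\ge\frac13\log\log n$ for large $n$, and (2) gives $\tau(n,t)<2$. The lower bound is Theorem 3. □

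## 5 Distance Oracles for All Universal Weights

We now assume that $\lambda$ is revealed only after $G$ has been preprocessed. The first step is to round the weights. Related sparsifications appear in [3, 8]. What matters here is that the first $k$ rounded weights take few values in terms of $k$, independently of $n$.

**Definition 5.** Let $R\ge2$ be an integer and $\lambda_1=1$. Put $a_j:=\lfloor\log_R(1/\lambda_{R^j})\rfloor$, with $a_j=\infty$ for a zero weight. Let $e_0:=0$ and $e_j:=\min\{a_j,e_{j-1}+2\}$. The **rounded weights** are
$$\tilde\lambda_i:=R^{-e_j}\qquad\text{for }R^j\le i<R^{j+1}.$$
We call $(\tilde\lambda_1,\dots,\tilde\lambda_k)$ the **$k$-prefix** of $\lambda$.

**Lemma 5.** *The rounded weights are convex and satisfy $f_\lambda\le f_{\tilde\lambda}\le4R^2f_\lambda$. There are at most $k^{\log_R3}$ different $k$-prefixes.*

*Proof.* The $a_j$ are non-decreasing, so $e_j-e_{j-1}\in\{0,1,2\}$. This gives convexity and the bound $3^{\lfloor\log_Rk\rfloor}$ on the number of prefixes. From $e_j\le a_j$ we get $\tilde\lambda\ge\lambda$.

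Since $e_j=\min_{i\le j}(a_i+2(j-i))$, we have
$$R^{-e_j}\le\sum_{i\le j}R\,\lambda_{R^i}R^{-2(j-i)}.$$
For $R^J\le k<R^{J+1}$, it follows that
$$\tilde\Lambda(k)\le\sum_{j\le J}R^{j+1}R^{-e_j}\le2R^2\sum_{i\le J}R^i\lambda_{R^i}\le4R^2\Lambda(R^J).$$
The last step uses that the interval $(R^{i-1},R^i]$ contains at least $R^i/2$ indices, each with weight at least $\lambda_{R^i}$. As $\Lambda(R^J)\le\Lambda(k)$, the claim follows from (1). □

Treating every rounded weight vector separately costs a factor $n^{O(1/\log t)}$ for stretch $t$. For trees and for node labels, a factor of this form is unavoidable. The next theorem is a graph counterpart of the portfolio bounds in [8].

A **universal labelling** with stretch $t$ assigns a bit string to each node. From $\lambda$ and the labels of $u$ and $v$ alone, a fixed decoder must return a number between $d_\lambda(u,v)$ and $t\,d_\lambda(u,v)$.

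**Theorem 6.** *Let $384\le t\le n^{c_0}$ for a sufficiently small constant $c_0>0$.*

*a) The worst-case size of a smallest family of trees that has stretch $t$ for all convex weights simultaneously is $n^{\Theta(1/\log t)}$.*

*b) Every universal labelling with stretch $t$ has, on some undirected graph of treewidth 2, a label of $n^{\Omega(1/\log t)}$ bits.*

*Proof.* For the upper bound, let $R=\lfloor(t/48)^{1/3}\rfloor$ and apply Theorem 1 with $a=R$ to every $n$-prefix. By Lemma 5, this gives $O(12^{\log_Rn})$ trees with stretch $48R^3\le t$.

For the lower bounds, use the pieces of Definition 4 with $R=\lceil4t\rceil+2$, and the sets $B_x$ of Lemma 4 with $q=2$. Join $s$ to a node $v$ by $2^\beta$ routes, where route $x$ has one piece of each colour in $B_x$. The graph has $2^{O(\beta\log t)}$ nodes, so we can choose $\beta\geq3$ with $\beta=\Omega(\log n/\log t)$.

Consider the objective $\sum_{j\notin B_x}\varphi_j$. By Lemma 3b), route $x$ costs at most $2\beta/(R-1)<\beta/(2t)$. Any other route $y$ costs at least $|B_y\setminus B_x|\ge\beta/2$. Each route therefore needs its own tree, which proves a).

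For b), keep one fixed route and delete an arbitrary subset of the others. The decoder reveals from the labels of $s$ and $v$ which routes remain. These two labels thus distinguish $2^{2^\beta-1}$ graphs, so one of them has $\Omega(2^\beta)$ bits on some graph. □

An oracle can avoid this bound, because it may consult information stored at other nodes. From now on, $G$ is undirected and connected, with exactly $n$ nodes. Size is counted in words, each holding a node, an index or a number, and arithmetic takes unit time.

The building block is a truncated version of the Thorup–Zwick construction [13]. We combine it with a hitting set for nearest neighbours, as in [1].

**Lemma 6.** *Let $\rho$ be a metric on $V$, let $X\subseteq V$, and let $C\ge1$ and $k\le n$ be positive integers. In expected polynomial time one can construct a set $Y\subseteq V$ and a table of size $O(Ck^{1/(2C)}|X|)$, where $Y=\emptyset$ if $k=n$, and $|Y|=O((n/k)\log n)$ otherwise.*

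*For each $u\in X$, the table holds $r(u):=\rho(u,Y)$ and a nearest node of $Y$, with $r(u)=\infty$ if $Y=\emptyset$. For $u,v\in X$, it returns in $O(C)$ time a value $\Delta\ge\rho(u,v)$, possibly infinite. Moreover:*

*a) Either $\Delta\le4C\rho(u,v)$, or both $r(u)$ and $r(v)$ are at most $2C\rho(u,v)$.*

*b) If $k<n$ and at least $k$ nodes lie within distance $\delta$ of $u$, then $r(u)\le\delta$.*

*Proof.* If $k<n$, choose $Y$ greedily so that it meets, for each $u\in X$, a set of $k$ nodes of $V$ nearest to $u$. This gives the bound on $|Y|$ and claim b).

Let $b:=k^{1/(2C)}$ and $A_0:=X$. For $j=1,\dots,2C-1$, obtain $A_j$ by keeping each node of $A_{j-1}$ independently with probability $1/b$. Put $A_{2C}:=Y$. For $u\in X$ and $j<2C$, store a nearest node $p_j(u)\in A_j$, if there is one, and the set
$$N_j(u):=\{w\in A_j:\rho(u,w)<\rho(u,A_{j+1})\}.$$
All nodes are stored with their distances from $u$, in hash tables with constant access time [7].

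For $j\le2C-2$, list $A_j$ by distance from $u$. The set $N_j(u)$ ends before the first node kept in $A_{j+1}$, so its expected size is at most $b$. For $j=2C-1$, at most $k$ nodes are closer to $u$ than $Y$, so the expected size is at most $k/b^{2C-1}=b$. Repeat the sampling until the total size is at most twice its expected bound.

Let $\Delta$ be the least value of $\rho(u,w)+\rho(w,v)$ over all $j<2C$ and all $w$ with $w=p_j(u)\in N_j(v)$ or $w=p_j(v)\in N_j(u)$.

Put $\rho_0:=\rho(u,v)$. Suppose that both $u$ and $v$ are within $j\rho_0$ of $A_j$, as they are for $j=0$. If level $j$ supplies a node $w$, then $\Delta\le(2j+1)\rho_0\le4C\rho_0$. Otherwise
$$\rho(v,A_{j+1})\le\rho(v,p_j(u))\le(j+1)\rho_0,$$
and likewise for $u$. Claim a) follows by induction. □

**Theorem 7.** *Let $G$ be a connected undirected graph with positive costs, and let $4\le\kappa\le\log n$ be an integer. In expected polynomial time one can construct an oracle of size*
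$$O\big((n^{1+1/\kappa}+n\log n)\log^2\kappa\big)$$
*that, given any nodes $u,v$ and any convex weights $\lambda$, returns a number $\hat d$ with*
$$d_\lambda(u,v)\le\hat d\le\kappa\cdot2^{O(\log\kappa/\log\log\kappa)}\,d_\lambda(u,v).$$
*With random access to $\lambda$, a query takes $O(\log n)$ time. Each further query with the same weights takes $O(\log^2\kappa)$ time.*

*Proof.* **Construction.** Let $C:=\lceil\sqrt{\log\kappa}\,\rceil\ge2$, and round weights with $R:=9^C$. By Lemma 5, there are at most $k^{1/(2C)}$ different $k$-prefixes. Put
$$k_i:=\min\{n,\lceil n^{C^i/\kappa}\rceil\},$$
and let $J\geq1$ be the first index with $k_J=n$. Then $C^{J-1}<\kappa$, so $J=O(\log\kappa/\log\log\kappa)$.

The oracle has phases $i=1,\dots,J$, and phase $i$ has one table for each $k_i$-prefix. To build this table, extend the prefix to convex weights $\lambda'$ by repeating its last entry. Theorem 1 with $a=2$ gives, for every pair of nodes, a path whose cost is within a factor 24 of $d_{\lambda'}$. Let $\rho$ be the shortest path metric of the complete graph on $V$ with these costs. Since $d_{\lambda'}$ is a metric,
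$$d_{\lambda'}\le\rho\le24\,d_{\lambda'}.$$

Apply Lemma 6 to $\rho$ with $k=k_i$. For $i=1$, take $X=V$. For $i>1$, take as $X$ the set $Y$ constructed in phase $i-1$ for the first $k_{i-1}$ entries of the prefix. There are polynomially many tables, so the construction takes expected polynomial time.

**Size.** Phase $i$ has at most $k_i^{1/(2C)}$ tables, each of size $O(Ck_i^{1/(2C)}|X|)$. Moreover, $k_i^{1/C}\le2n^{C^{i-1}/\kappa}$. Phase 1 therefore has size $O(Cn^{1+1/\kappa})$.

For $i>1$ we have $k_i^{1/C}\le2k_{i-1}$ and $|X|=O((n/k_{i-1})\log n)$, so the phase has size $O(Cn\log n)$. Since $CJ=O(\log^2\kappa)$, the size bound follows.

**Query.** Normalize $\lambda_1=1$, and rescale the answer at the end. Each exponent $e_j$ of Definition 5 is found from $e_{j-1}$ with a constant number of comparisons. Hence the $J$ tables belonging to $\lambda$ are located in $O(\log n)$ time.

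Start with $u_1=u$, $v_1=v$ and $\sigma_1=0$. In phase $i$, obtain the value $\Delta_i$ for the pair $u_i,v_i$. If $i<J$, let $u_{i+1},v_{i+1}$ be their stored nearest nodes in $Y$, and put
$$\sigma_{i+1}:=\sigma_i+r(u_i)+r(v_i).$$
Return $\hat d:=\min_i(\sigma_i+\Delta_i)$. This takes $O(CJ)$ time.

**Accuracy.** Write $\tilde d:=d_{\tilde\lambda}$. The weights $\lambda'$ of every table used satisfy $\lambda'\ge\tilde\lambda$, so its metric satisfies $\rho\ge\tilde d$. The triangle inequality gives $\hat d\ge\tilde d(u,v)\ge d_\lambda(u,v)$. It also gives
$$\delta_i:=\tilde d(u_i,v_i)\le D_i:=\tilde d(u,v)+\sigma_i .$$

Let $P$ be an optimal $(u_i,v_i)$-path for $\tilde\lambda$. The weights $\lambda'$ of phase $i$ agree with $\tilde\lambda$ on all paths with at most $k_i$ edges. We distinguish two cases.

- If $P$ has at most $k_i$ edges, then $\rho(u_i,v_i)\le24\delta_i$. By Lemma 6a), either $\Delta_i\le96C\delta_i$ or $r(u_i)+r(v_i)\le96C\delta_i$.
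- If $P$ has more than $k_i$ edges, then $k_i<n$. Its first $k_i$ nodes are joined to $u_i$ by subpaths with fewer than $k_i$ edges and cost at most $\delta_i$. They lie within $\rho$-distance $24\delta_i$ of $u_i$, so $r(u_i)\le24\delta_i$ by Lemma 6b). The same holds for $v_i$.

In every phase, therefore,
$$\sigma_i+\Delta_i\le97C\,D_i\qquad\text{or}\qquad D_{i+1}\le97C\,D_i .$$
In phase $J$, the path $P$ has at most $k_J=n$ edges and $r=\infty$, so the first inequality holds. Taking the first phase in which it holds and applying Lemma 5, we obtain
$$\hat d\le(97C)^J\,\tilde d(u,v)\le97^J\cdot C\kappa\cdot4\cdot81^C\,d_\lambda(u,v).$$
Both $J$ and $C$ are $O(\log\kappa/\log\log\kappa)$, which completes the proof. □

For $\kappa=\lfloor\log n\rfloor$, the oracle has near-linear size and stretch $(\log n)^{1+o(1)}$ for all convex weights. At this stretch, Theorem 6 requires labels of $n^{\Omega(1/\log\log n)}$ bits.

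The same oracle serves every monotone symmetric norm of the edge costs, with an additional factor $O(\log n)$. This follows from a known comparison (see [10]). Let $\psi(k)$ be the norm of a vector of $k$ ones, and let $\Lambda$ be the least concave majorant of $\psi$, computed once for each norm. Since $\psi(j)\le(1+j/k)\psi(k)$, we have $\psi\le\Lambda\le2\psi$. For the increments $\lambda$ of $\Lambda$ and the cost vector $c(S)$, the triangle inequality and (1) give
$$\|c(S)\|\le f_\lambda(S)\le\sum_{k<n}\frac{2\psi(k)}{k}\,c_{(k)}(S)\le2(1+\ln n)\,\|c(S)\|.$$

## 6 Conclusions

We have measured what the loss of the optimality principle costs for convex universal weights. One tree loses a factor $\Theta(\log n/\log\log n)$ in the worst case. A random tree, or a family of $O(\sqrt{\log n})$ trees, reduces the loss to about $\sqrt{\log n}$. Below this threshold, the number of trees required increases exponentially.

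When the weights are part of the query, trees and labels must pay for the number of essentially different weight vectors. An oracle for an undirected graph need not, because the tables that depend on many weights are stored at few nodes.

Three questions remain open. The phase transition is located only up to a factor $O(\log\log n)$. We do not know whether the stretch in Theorem 7 can be reduced from $\kappa^{1+o(1)}$ to $O(\kappa)$. Finally, the oracle returns estimates of the optimal cost, and we have not shown that corresponding paths can be reported within the same space.
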